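\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\KL{\mathrm{KL}}
\def\dist{\mathrm{dist}}
\def\vol{\mathrm{vol}}

\title{\textbf{Differentially private optimization\\ without knowing the Riemannian metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private Riemannian gradient descent solves a nonconvex problem at convex rates when it is given a metric that makes the problem geodesically convex. We ask whether the metric has to be given. We show that it suffices to know its volume form and a few scalar bounds. If the volume form is regular, ordinary noisy projected gradient descent attains the rates $\sqrt d/(n\epsilon)$ and $d/(n\epsilon)^2$ under geodesic convexity and strong convexity. The losses need not be smooth or weakly convex, and the metric may depend arbitrarily on the private data. A volume density that oscillates by a factor $J$ costs a factor $\sqrt J$, up to logarithms, and we prove that no gradient perturbation method improves this exponent. With no condition on the volume form, these methods need exponentially many samples, even if the unknown metric is flat and within a constant factor of the Euclidean one.
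\end{abstract}

\section{Introduction}

The cost of differential privacy in empirical risk minimization (ERM) depends on convexity. With $n$ samples and $d$ parameters, gradient perturbation minimizes a convex Lipschitz risk up to an error of order $\sqrt d/(n\epsilon)$, which is optimal \cite{bst}. For a general Lipschitz risk one falls back on the exponential mechanism, whose error is of order $d/(n\epsilon)$ up to logarithms and which need not be efficient.

Han, Mishra, Jawanpuria and Gao \cite{han} extended the convex rates to objectives that are convex along the geodesics of a Riemannian metric. Their algorithm uses the metric to form the gradient, to shape the noise, to take the step and to average the iterates. They argue that projected gradient methods, which do none of this, lose utility on such objectives.

This paper asks whether the improvement comes from using the metric or merely from its existence. We consider
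\begin{equation}\label{problem}
\min_{w\in\W}\Big\{F(w)=\frac1n\sum_{i=1}^n f(w;z_i)\Big\}
\end{equation}
on a convex body $\W\subset\R^d$, under the promise that $F$ is geodesically convex for \emph{some} metric. The algorithm is not told which. The question is especially relevant to privacy, because a metric that depends on the data cannot be used freely even when it can be computed.

The usual convergence proof does not apply, since a Euclidean gradient step can increase both the Euclidean and the Riemannian distance to the minimizer. The promise does imply gradient domination, but the known guarantees for gradient methods under that condition depend on a smoothness or weak convexity constant \cite{menart,fhh}. The rates of \cite{han} depend on neither.

\paragraph{Contributions.}
We show that the answer is governed by the volume density $\sqrt{\det G_w}$ of the unknown metric $G$.
When the density is regular, the last iterate of noisy projected gradient descent attains the convex and strongly convex rates of \cite{han}, with no extra logarithmic factor (Theorems~\ref{convex} and~\ref{strong}). A density that is irregular but public can be corrected for (Remark~\ref{public}).
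When the density is unknown and oscillates by a factor $J$, our bound grows like $\sqrt J$. We prove a lower bound of order $\sqrt J/\log J$ for all gradient perturbation methods (Theorem~\ref{lower}). Since $J$ can be exponential in $d$ at constant distortion, knowing the metric can save these methods an exponential number of samples.
Table~\ref{summary} collects the rates, and Section~\ref{apps} gives two applications.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\small
\caption{Expected excess risk under $(\epsilon,\delta)$-differential privacy, with the metric scaled so that $G_w\succeq I$. Here $s=4L\sqrt{\log(1/\delta)}/(n\epsilon)$, $L$ is the Euclidean Lipschitz constant, $D$ the geodesic diameter, $\varsigma$ the curvature constant and $\mu$ the strong convexity constant. The quantities $J$ and $N$ are defined in Assumption~\ref{ass}; a constant volume density gives $J=1$ and $N=d\varsigma$. The lower bound is shown for $s\sqrt J\le L$.}
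\label{summary}
\begin{tabular}{@{}llcc@{}}
\toprule
Method & Metric & Geodesic convex & Geodesic strongly convex\\
\midrule
Riemannian gradient \cite{han} & known & $O(sD\sqrt{d\varsigma})$ & $O(s^2d\varsigma/\mu)$\\
Projected gradient & unknown & $O(sD\sqrt{JN})$ & $O(s^2JN/\mu)$\\
Any gradient perturbation & unknown & $\Omega(sD\sqrt J/\log J)$ & ---\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and related work}

\paragraph{Setting.}
We write $|\cdot|$ and $\nabla$ for the Euclidean norm and gradient, and $\Pi$ for the Euclidean projection onto $\W$. The body $\W$ has Euclidean diameter $E$ and contains a ball of radius $r_0>0$. Each loss $f(\cdot;z)$ is $L$-Lipschitz on $\R^d$; a loss defined only on $\W$ is extended by composing it with $\Pi$. Let $w^*$ be a minimizer of \eqref{problem} and $F^*=F(w^*)$.

\paragraph{The unknown geometry.}
The following assumption is needed only for utility, and only for the dataset at hand.

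\begin{assumption}\label{ass}
A chart identifies a neighbourhood of $\W$ with an open subset of a complete Riemannian manifold whose sectional curvature is at least $-\kappa^2$, for some $\kappa\ge0$. Its metric tensor $G_w$ and distance $\dist$ have the following properties.
\begin{enumerate}
\item[(i)] Any two points of $\W$ are joined by a unique minimizing geodesic. It lies in $\W$ and has length at most $D$. Moreover, $G_w\succeq c_lI$ on $\W$, with $c_l>0$.
\item[(ii)] For some $\mu\ge0$, the point $z$ at fraction $t$ of the geodesic from $x\in\W$ to $y\in\W$ satisfies
\[F(z)\le(1-t)F(x)+tF(y)-\tfrac\mu2t(1-t)\dist^2(x,y).\]
\item[(iii)] On $\W$ we have $\log\sqrt{\det G_w}=a(w)+b(w)$, where $a$ is $\Lambda$-Lipschitz for $\dist$ and $\sup b-\inf b\le\log J$.
\end{enumerate}
We set $\varsigma=\kappa D/\tanh(\kappa D)$, with $\varsigma=1$ when $\kappa=0$, and
\[N=d\varsigma+\Lambda D+\log J,\qquad K=15J/c_l.\]
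\end{assumption}

Parts (i) and (ii), and the constants $c_l$ and $\varsigma$, follow \cite{han}, except that only the average $F$ has to be convex. Part (iii) is new. Note that $\Lambda D$ can be as large as $d$ without changing the order of $N$.

We use two comparison results. Put $S(\ell)=\sinh(\kappa\ell)/(\kappa\ell)$, with $S=1$ when $\kappa\ell=0$.

\begin{lemma}[Pr\'ekopa--Leindler inequality and Bishop comparison, see \cite{cms}]\label{cms}
Let Assumption~\ref{ass} hold and fix $t\in(0,1)$. For $x,y\in\W$, let $\ell=\dist(x,y)$ and let $z$ be as in part (ii).
\begin{enumerate}
\item[(a)] If Borel functions $p,q,h\ge0$ on $\W$ satisfy
\[h(z)\ge\Big[\frac{S(\ell)}{S((1-t)\ell)^{1-t}S(t\ell)^t}\Big]^{d-1}p(x)^{1-t}q(y)^t\]
for all $x,y\in\W$, then $\int h\,d\vol\ge(\int p\,d\vol)^{1-t}(\int q\,d\vol)^t$.
\item[(b)] For fixed $x$, the map $y\mapsto z$ is injective. Off the cut locus of $x$, which is a null set, its Jacobian with respect to $\vol$ is at least $t^d(S(t\ell)/S(\ell))^{d-1}$.
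\end{enumerate}
\end{lemma}

\paragraph{Reflected diffusions.}
For a continuous function $U$ and $\beta>0$, let $\pi_\beta\propto e^{-\beta U}dw$ be the Gibbs probability measure on $\W$. If $\nabla U$ is Lipschitz, the equation
\begin{equation}\label{sde}
dX_t=-\nabla U(X_t)\,dt+\sqrt{2/\beta}\,dB_t-dR_t,\qquad X_t\in\W,
\end{equation}
has a pathwise unique solution \cite{tanaka}. Here $B$ is a Brownian motion, and the reflection term $R$ is continuous, has bounded variation, and satisfies $\langle X_t-y,dR_t\rangle\ge0$ for every $y\in\W$. We use the following standard facts about this Neumann diffusion \cite{basshsu,bgl}. For $t>0$, the law $\nu_t$ of $X_t$ has a density bounded above and away from zero, and
\begin{equation}\label{dissipation}
\frac d{dt}\KL(\nu_t\|\pi_\beta)=-\frac1\beta I(\nu_t\|\pi_\beta),\qquad
I(\nu\|\pi):=4\int\Big|\nabla\sqrt{\tfrac{d\nu}{d\pi}}\Big|^2d\pi.
\end{equation}

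\paragraph{Differential privacy.}
A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal A(Z)\in O)\le e^\epsilon\,\mathbb P(\mathcal A(Z')\in O)+\delta$ for every event $O$ and all datasets $Z,Z'$ that differ in one sample. An adaptive composition of $T$ Gaussian mechanisms with sensitivity $\Delta$ and variance $\sigma^2$ is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where $\rho=T\Delta^2/(2\sigma^2)$ \cite{bs}. Throughout, $0<\epsilon\le\log(1/\delta)$ and
\[s=\frac{4L\sqrt{\log(1/\delta)}}{n\epsilon}.\]

\paragraph{Related work.}
The closest private results are those of Menart et al.\ \cite{menart} for Kurdyka--\L{}ojasiewicz objectives. They are relevant because Assumption~\ref{ass} gives $F-F^*\le Dc_l^{-1/2}|\nabla F|$. Under this inequality they obtain $\widetilde O(\sqrt d/(n\epsilon))$ with variance reduction, and the same rate to the power $2/3$ with a variant of noisy gradient descent. Both bounds grow with the smoothness constant of the losses. Without privacy, flat unknown metrics are studied under the name \emph{hidden convexity}. The stochastic analysis of \cite{fhh} assumes weak convexity or smoothness, and the online analyses of \cite{glh,barakat} assume a compatibility condition on the reparametrization.

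Our method comes from sampling. Isoperimetric inequalities are known to survive Lipschitz maps and bounded perturbations \cite{hs,vw}. This was used in \cite{abgm} to sample from measure-preserving images of convex sets, and in \cite{zlc} to show that Langevin dynamics escapes shallow minima. Langevin diffusion is studied as a private optimizer in \cite{gtu}. For our problem, however, waiting for the diffusion to mix loses a factor $\sqrt d$ (Remark~\ref{early}).

\section{Langevin diffusion under an unknown metric}\label{tools}

This section studies the Euclidean diffusion \eqref{sde}, with relative entropy in place of distance as the measure of progress. All proofs are in the appendix. We suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{close}
|U-F|\le1/\beta\quad\text{on }\W.
\end{equation}
The first lemma says that a relative entropy of order $N$ is already good enough.

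\begin{lemma}[Excess risk from entropy]\label{risk}
Every probability measure $\nu$ on $\W$ satisfies
$\beta\int(F-F^*)\,d\nu\le2\,\KL(\nu\|\pi_\beta)+6N$.
\end{lemma}

The next inequality is proved along the unknown geodesics, but its statement involves only Euclidean gradients.

\begin{proposition}[Defective logarithmic Sobolev inequality]\label{lsi}
For every probability measure $\nu$ with $\sqrt{d\nu/d\pi_\beta}\in H^1(\W)$, and every $\theta\ge0$ with $\beta\mu+\theta>0$,
\[\KL(\nu\|\pi_\beta)\le\frac{K}{\beta\mu+\theta}\,I(\nu\|\pi_\beta)+\frac{\theta D^2}2+14N.\]
\end{proposition}

The oscillation $J$ enters the last term only through $\log J$. A direct Holley--Stroock perturbation \cite{hs} would multiply that term by $J$.

\begin{proposition}[Entropy decay]\label{decay}
Suppose $\nabla U$ is Lipschitz, and let $H_t=\KL(\nu_t\|\pi_\beta)$ along \eqref{sde}. For every initial law, including a point mass, and every $t>0$,
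\[H_t\le14N+\min\Big\{\frac{2K\beta D^2}t,\ e^{-\mu t/K}(H_0-14N)_+\Big\}.\]
\end{proposition}

\begin{remark}[Stopping before mixing]\label{early}
Take $K=O(1)$ and $N=O(d)$. The privacy budget will impose $\beta t\lesssim s^{-2}$. Running for a mixing time $t\asymp\beta D^2$ then gives the error $d/\beta\asymp sDd$. Lemma~\ref{risk} and Proposition~\ref{decay} let us stop $d$ times earlier, which gives $sD\sqrt d$.
\end{remark}

\section{Differentially private projected gradient descent}\label{main}

Algorithm~\ref{alg} is noisy projected gradient descent, with the stepsize halved between epochs. Gradients are taken at slightly perturbed points, as in randomized smoothing \cite{dbw}, so they exist almost surely. The metric is never evaluated. Only the scalar bounds of Assumption~\ref{ass} are used, to choose $m$ and $\tau$.

\begin{algorithm}[t]
\caption{Differentially private projected gradient descent}\label{alg}
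\begin{algorithmic}[1]
\STATE \textbf{Input:} data $z_1,\dots,z_n$, start $w_0\in\W$, number of epochs $m$, epoch time $\tau$, and a multiple $T$ of $2^m-1$.
\STATE Set $\sigma^2=Ts^2$ and $r=\tau s^2/(2L)$. Epoch $j=1,\dots,m$ has $T_j=2^{j-1}T/(2^m-1)$ steps, each with stepsize $\eta_k=\tau/T_j$.
\FOR{$k=0,\dots,T-1$}
\STATE Draw $u_k\sim\mathcal N(0,I/d)$ and $\xi_k\sim\mathcal N(0,\sigma^2I)$.
\STATE Set $g_k=\frac1n\sum_i\nabla f(w_k+ru_k;z_i)$ and $w_{k+1}=\Pi\big(w_k-\eta_k(g_k+\xi_k)\big)$.
\ENDFOR
\STATE \textbf{Output:} $w^{\rm priv}=w_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy guarantees}

\begin{theorem}[Privacy guarantee]
Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private, whether or not Assumption~\ref{ass} holds.
\end{theorem}
\begin{proof}
The vectors $u_k$ are independent of the data, and each $g_k$ has sensitivity $2L/n$. Composition gives $\rho=2L^2/(ns)^2=\epsilon^2/(8\log(1/\delta))$. Hence $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$.
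\end{proof}

\subsection{Convergence guarantees}

Let $U(w)=\E F(w+ru)$ with $u\sim\mathcal N(0,I/d)$. Let $X$ start at $w_0$ and follow \eqref{sde} for $m$ consecutive periods of length $\tau$, at the inverse temperatures
\begin{equation}\label{betas}
\beta_j=\frac{2^j}{(2^m-1)\tau s^2},\qquad j=1,\dots,m.
\end{equation}
Since $|U-F|\le Lr\le1/\beta_j$, condition \eqref{close} holds in every period. The process $X$ does not depend on $T$, and the algorithm approaches it at a polynomial rate.

\begin{lemma}[Discretization]\label{disc}
We have $|\E F(w_T)-\E F(X_{m\tau})|\le P\,T^{-1/8}$, where $P$ is bounded by a fixed polynomial in $d,L,E,1/r_0,2^m,\tau^{\pm1},s^{\pm1}$.
\end{lemma}

In the next two theorems, $T_0$ denotes a threshold that is polynomial in $n$, $d$, $\log(1/\delta)$ and the remaining scalar parameters and their reciprocals.

\paragraph{Geodesic convex optimization.}
A constant stepsize suffices, and no averaging is needed.

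\begin{theorem}[Utility under geodesic convexity]\label{convex}
Let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg} with $m=1$, $\tau=(D/s)\sqrt{K/N}$ and $T\ge T_0$. Then
\[\E F(w^{\rm priv})-F^*\le22\,sD\sqrt{KN}
=O\Big(\frac{LD\sqrt{c_l^{-1}JN\log(1/\delta)}}{n\epsilon}\Big).\]
\end{theorem}

\paragraph{Geodesic strongly convex optimization.}
With several epochs the stepsize decays like $1/k$, as it does in the Euclidean strongly convex case.

\begin{theorem}[Utility under geodesic strong convexity]\label{strong}
Let Assumption~\ref{ass} hold with $\mu>0$. Run Algorithm~\ref{alg} with $\tau=2K/\mu$, the least $m\ge1$ such that $2^m-1\ge\mu^2D^2/(KNs^2)$, and $T\ge T_0$. Then
\[\E F(w^{\rm priv})-F^*\le\frac{141\,KNs^2}\mu
=O\Big(\frac{c_l^{-1}JNL^2\log(1/\delta)}{\mu n^2\epsilon^2}\Big).\]
\end{theorem}

For $J=O(1)$ and $\Lambda D=O(d\varsigma)$, these are the bounds of \cite[Theorems~2 and~3]{han}, with the Euclidean Lipschitz constant in place of the geodesic one. For metrics within a constant factor of the Euclidean metric, they agree up to constants. Knowing a very anisotropic metric can still improve the Lipschitz constant. The dependence on $d$, $n$ and $\epsilon$ is optimal, by the Euclidean lower bounds of \cite{bst}.

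If the losses have Lipschitz gradients, the proofs also work with $r=0$ and $U=F$. Their smoothness then affects $T_0$ but not the error bounds.

\begin{remark}[A public volume form suffices]\label{public}
Suppose a smooth function $b_0$ is public, and replace $g_k$ by $g_k-\beta_j^{-1}\nabla b_0(w_k)$ in epoch $j$. This costs no privacy. All proofs go through with $e^{b_0}dw$ in place of Lebesgue measure. Both theorems therefore hold when part (iii) of Assumption~\ref{ass} is imposed on $\log\sqrt{\det G}-b_0$, with $T_0$ depending also on the first two derivatives of $b_0$. If the volume form itself is public, we obtain $J=1$ and $N=d\varsigma$.
\end{remark}

\subsection{Lower bounds}

We now show that a condition on the volume form is needed throughout the gradient perturbation framework.

\begin{definition}[Gradient perturbation method]
A gradient perturbation method with noise level $s$ runs for any fixed number of rounds. In round $t$ it adaptively chooses $w_t\in\R^d$ and $\Sigma_t\succ0$, and observes $\nabla F(w_t)+\mathcal N(0,\Sigma_t)$. It must satisfy $\sum_t\|\Sigma_t^{-1}\|\le s^{-2}$. Its output $\hat w\in\W$ is any randomized function of the observations. Where $F$ is not differentiable, a fixed measurable choice of Clarke subgradient is used.
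\end{definition}

The constraint is the composition budget for $L$-Lipschitz losses. It covers Algorithm~\ref{alg}. Up to a constant in $s$, it also covers the algorithm of \cite{han} run with any data-independent metric and calibrated to these losses. In the instances below all samples have the same loss, so subsampling does not change the gradient.

\begin{theorem}[Cost of an unknown volume form]\label{lower}
There is an absolute constant $c>0$ with the following property. In each case below there is a convex body $\W\subset\R^d$ such that, for every gradient perturbation method with noise level $s$, the stated bound holds for some $L$-Lipschitz $F$. This $F$ satisfies Assumption~\ref{ass} for a smooth flat metric with $50^{-2}I\preceq G_w\preceq81I$, $D=3$ and $\Lambda=0$.
\begin{enumerate}
\item[(a)] For a prescribed $J$ with $2^{11}\le J\le2^d$,
\[\E F(\hat w)-F^*\ge\frac c{\log J}\min\{L,\ s\sqrt J\}.\]
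\item[(b)] For $d\ge6$ and no restriction on $J$,
\[\E F(\hat w)-F^*\ge c\min\{L,\ s(4/3)^{d/2}\}.\]
\end{enumerate}
\end{theorem}

In case (b), a small constant error requires $n\epsilon=e^{\Omega(d)}$. Given the volume form alone, $n\epsilon=O(\sqrt{d\log(1/\delta)})$ suffices by Remark~\ref{public}. The instances hide a narrow cone of descent directions at the apex of a norm, an idea due to Kornowski and Shamir \cite{ks}. Our contribution is to make such a function convex in a flat metric of constant distortion, whose volume oscillation matches the inverse measure of the cone.

\begin{remark}[Other private algorithms]
Theorem~\ref{lower} does not extend to all private algorithms. Sampling from the density proportional to $e^{-\beta F}$, with $\beta=n\epsilon/(2LE)$, is $\epsilon$-differentially private. By Lemma~\ref{risk} its error is at most $12LEN/(n\epsilon)$, which is $O(Ld/(n\epsilon))$ on the instances above.
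\end{remark}

\section{Applications}\label{apps}

\subsection{Fr\'echet means and medians of positive definite matrices}

Let $\W=\{W:e^{-R}I\preceq W\preceq e^RI\}$ in the space of symmetric $p\times p$ matrices, so $d=p(p+1)/2$. Projection onto $\W$ clips the eigenvalues. The set is geodesically convex for the affine-invariant metric, because the weighted matrix geometric mean is monotone \cite{bhatia}. For samples $Z_i\in\W$, the losses $\dist^2(W,Z_i)$ define the Fr\'echet mean studied in \cite{han}. The nonsmooth losses $\dist(W,Z_i)$ define the median.

\paragraph{Utility.}
We may take $c_l=e^{-2R}$, $D=2R\sqrt p$ and $\kappa^2=1/2$. The volume density is $(\det W)^{-(p+1)/2}$, and $\log\det$ is $\sqrt p$-Lipschitz for $\dist$. Hence $J=1$, $\Lambda D=2dR$ and $N\le3d\varsigma$. The mean has $L=2De^R$ and $\mu=2$, and the median has $L=e^R$. Their excess risks are, respectively,
\[O\Big(\frac{e^{4R}D^2d\varsigma\log(1/\delta)}{n^2\epsilon^2}\Big)
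\qquad\text{and}\qquad
O\Big(\frac{e^{2R}D\sqrt{d\varsigma\log(1/\delta)}}{n\epsilon}\Big).\]
For bounded $R$, Euclidean noise and eigenvalue clipping thus match the guarantees of the Riemannian algorithm.

\subsection{Hidden convex problems}

Let $F=H\circ\Psi$, where $H$ is convex and $\Psi$ is an unknown diffeomorphism that maps $\W$ onto a convex set of diameter $D$. Then $G_w=\Psi'(w)^\top\Psi'(w)$ is flat, and its volume density is $|\det\Psi'|$.

\paragraph{Utility.}
If $\Psi$ preserves volume and $\|(\Psi')^{-1}\|\le C$, Theorem~\ref{convex} gives the error $O(CLD\sqrt{d\log(1/\delta)}/(n\epsilon))$.
For an example, let $\W$ be the unit ball and $\Psi(w)=\exp(\vartheta(|w|^2)A)\,w$, where $A$ is skew-symmetric and $|\vartheta'|\,\|A\|\le1/2$. Then $\Psi'=e^{\vartheta A}(I+2\vartheta'Aww^\top)$ has determinant one and singular values in $[1/2,2]$. The function $\vartheta''$ is unrestricted, so this family has no uniform smoothness or weak convexity constant. The bounds of \cite{menart,fhh} are therefore not uniform over it, while ours is, including the number of iterations.

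\section{Concluding remarks}

Noisy projected gradient descent attains the Riemannian rates whenever a convexifying metric exists with bounded distortion and a regular volume form. Without control of the volume form, gradient perturbation can fail exponentially.

Several points remain open. The exponents of $J$ and $d$ in Theorem~\ref{convex} are each optimal for gradient perturbation, but we have not shown that the two factors must multiply. We do not know whether some other private algorithm attains $\sqrt d/(n\epsilon)$ for all flat metrics of constant distortion. Our iteration count is a polynomial of high degree, which we have not tried to optimize. Finally, the discretization uses the convexity of $\W$, so it does not cover projection onto a nonconvex set such as the sphere.

\appendix
\section{Proofs}

\subsection{Proofs from Section~\ref{tools}}

The function $\log S$ is convex, nondecreasing and zero at the origin. For $\ell\le D$ it satisfies $\ell(\log S)'(\ell)=\kappa\ell\coth(\kappa\ell)-1\le\varsigma-1$. Hence, for $t\in[0,1]$,
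\begin{equation}\label{logS}
0\le\log S(\ell)\le\varsigma-1,\qquad
\log S(\ell)-\log S((1-t)\ell)\le t(\varsigma-1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{risk}]
Put $V=\beta(F-F^*)$, and let $\Phi(y)$ be the geodesic midpoint of $w^*$ and $y$. Convexity gives $V\circ\Phi\le V/2$. By Lemma~\ref{cms}(b) and \eqref{logS}, the Jacobian of $\Phi$ with respect to $\vol$ is at least $2^{-d}e^{-d(\varsigma-1)/2}\ge e^{-d\varsigma}$. The volume density varies over $\W$ by a factor of at most $Je^{\Lambda D}$, so the Lebesgue Jacobian is at least $e^{-N}$. A change of variables gives
\[\int_\W e^{-V}dw\ge e^{-N}\int_\W e^{-V/2}dw.\]
By \eqref{close}, it follows that $\int e^{V/2}d\pi_\beta\le e^{N+2}$. The variational formula for relative entropy now gives $\frac12\int V\,d\nu\le\KL(\nu\|\pi_\beta)+N+2$. Since $N\ge1$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lsi}]
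\emph{Step 1: a weighted Pr\'ekopa--Leindler inequality.}
Let $\mathfrak m=e^{-a}\vol=e^b\,dw$. By \eqref{logS}, the logarithm of the bracket in Lemma~\ref{cms}(a) is at most
\[t\log S(\ell)+(1-t)\big(\log S(\ell)-\log S((1-t)\ell)\big)\le2t\varsigma.\]
The Lipschitz bound on $a$ gives $a(z)\le(1-t)a(x)+ta(y)+2t\Lambda D$. Suppose $h(z)\ge p(x)^{1-t}q(y)^t$ for all $x,y\in\W$. Lemma~\ref{cms}(a), applied to $pe^{-a}$, $qe^{-a}$ and $e^{2tN}he^{-a}$, yields
\begin{equation}\label{plm}
\int h\,d\mathfrak m\ge e^{-2tN}\Big(\int p\,d\mathfrak m\Big)^{1-t}\Big(\int q\,d\mathfrak m\Big)^t.
\end{equation}

\emph{Step 2: differentiation.}
We follow Bobkov and Ledoux \cite{bl}. Let $\hat\pi\propto e^{-\beta F}\mathfrak m$ be a probability measure on $\W$. Let $\phi$ be smooth near $\W$ with $\int e^\phi d\hat\pi=1$. Take $p=e^{\phi/(1-t)-\beta F}$ and $q=e^{-\beta F}$. Since $\dist(x,z)=t\ell$ and $G\succeq c_lI$,
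\[\phi(x)\le\phi(z)+t\ell c_l^{-1/2}|\nabla\phi(z)|+O(t^2),\]
uniformly in $x,y\in\W$. For $\ell\le D$ we also have
\[\ell c_l^{-1/2}|\nabla\phi|-\frac{\beta\mu\ell^2}2
\le Q:=\frac{|\nabla\phi|^2}{2c_l(\beta\mu+\theta)}+\frac{\theta D^2}2.\]
By Assumption~\ref{ass}(ii), the function $h=\exp(\phi-\beta F+tQ+Ct^2)$ is therefore admissible in \eqref{plm}, for some $C$ independent of $t$. Thus
\[\int e^{\phi+tQ+Ct^2}d\hat\pi\ge e^{-2tN}\Big(\int e^{\phi/(1-t)}d\hat\pi\Big)^{1-t}.\]
Both sides equal one at $t=0$. Comparing their derivatives there gives $\int\phi e^\phi d\hat\pi\le\int Qe^\phi d\hat\pi+2N$. Writing $e^\phi=u^2/\int u^2d\hat\pi$, we obtain
\begin{equation}\label{hatlsi}
\int u^2\log\frac{u^2}{\int u^2d\hat\pi}\,d\hat\pi\le A\int|\nabla u|^2d\hat\pi+B\int u^2d\hat\pi,
\end{equation}
where $A=2/(c_l(\beta\mu+\theta))$ and $B=2N+\theta D^2/2$. This holds for smooth positive $u$. It extends to smooth $u$ by considering $\sqrt{u^2+\varepsilon}$, and then to $H^1(\W)$ by density and Fatou's lemma.

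\emph{Step 3: change of measure.}
We use truncation, in the spirit of \cite{bcls}. The density $d\pi_\beta/d\hat\pi$ is proportional to $e^{-\beta(U-F)-b}$. It therefore lies in an interval $[c_-,c_+]$ with $c_-\le1\le c_+$ and $c_+/c_-\le J_1:=e^2J$. Let
\[\psi=\sqrt{d\nu/d\pi_\beta},\qquad M=\int\psi^2d\hat\pi\le1/c_-,\qquad
\lambda^2=J_1^2e^B,\qquad u=(\psi-\lambda)_+.\]
Since $\int u^2d\hat\pi\le M$, inequality \eqref{hatlsi} gives
\[\int u^2\log\frac{u^2}{Me^B}\,d\hat\pi\le A\int|\nabla\psi|^2d\hat\pi.\]
The negative part of the integrand on the left is at most $Me^B$. It is supported on $\{\psi>\lambda\}$, which has $\hat\pi$-measure at most $M/\lambda^2$. We move it to the right and change measure. Using $Me^B\le\lambda^2$ and $c_+M^2\le J_1^2$, we get
\[\int u^2\log_+\frac{u^2}{\lambda^2}\,d\pi_\beta\le J_1A\int|\nabla\psi|^2d\pi_\beta+1.\]
Pointwise, $\psi^2\log(\psi^2/(4\lambda^2))\le4u^2\log_+(u^2/\lambda^2)$. Indeed, the left side is nonpositive if $\psi\le2\lambda$, and otherwise $\psi\le2u$. Integrating this inequality gives
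\[\KL(\nu\|\pi_\beta)\le J_1A\,I(\nu\|\pi_\beta)+4+\log4+2\log J_1+B.\]
The proposition follows, because $2e^2\le15$ and $10+2\log J+2N\le14N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{decay}]
The argument is the one usually applied to the HWI inequality \cite{ov}. Put $x_t=H_t-14N$, which is nonincreasing. If $x_t\le0$ there is nothing to prove. Otherwise $x>0$ on $(0,t]$. Proposition~\ref{lsi} with $\theta=x/D^2$ gives $I\ge x^2/(2KD^2)$. By \eqref{dissipation}, $(1/x)'\ge1/(2K\beta D^2)$, and integration proves the first bound. If $\mu>0$, the choice $\theta=0$ gives $x'\le-\mu x/K$, which proves the second. For $\mu=0$ the second bound is monotonicity.
\end{proof}

\subsection{Proofs from Section~\ref{main}}

\begin{proof}[Proof of Lemma~\ref{disc}]
We compare projection with reflection by Tanaka's method \cite{tanaka}, as in \cite{bel,lamperski}. We give both processes the same drift and correct it afterwards by Girsanov's theorem, which avoids an exponential Gr\"onwall factor. The letter $P$ denotes polynomial bounds as in the statement and may change from line to line. Gaussian smoothing gives $|\nabla U|\le L$ and $\|\nabla^2U\|\le L\sqrt d/r\le P$.

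\emph{The coupling.}
Let $t_k=\sum_{i<k}\eta_i$, so that $t_T=m\tau$ and $\eta_k\le P/T$. In period $j$ put $\gamma_t=\sqrt{2/\beta_j}$, and let $M_t=\int_0^t\gamma\,dB$. By \eqref{betas}, $\eta_k^2\sigma^2=2\eta_k/\beta_j$ in epoch $j$. We can therefore take $-\eta_k\xi_k=M_{t_{k+1}}-M_{t_k}$. Let $Y_0=w_0$, and define the reflected process
\[dY_t=-\nabla U(w_k)\,dt+dM_t-dR_t\qquad\text{on }[t_k,t_{k+1}].\]
Let $|R|$ be the total variation of $R$ on $[0,m\tau]$, and let $\omega$ be the largest oscillation of $Y$ within one step.

\emph{Bounds on $|R|$ and $\omega$.}
Let $o$ be the centre of a ball of radius $r_0$ in $\W$. Then $\langle Y-o,dR\rangle\ge r_0\,d|R|$. It\^o's formula for $|Y-o|^2$ gives $2r_0|R|\le P+2\int_0^{m\tau}\langle Y-o,dM\rangle$, so $\E|R|^2\le P$.

On a single step put $Z_t=Y_t-Y_{t_k}$. Since $\langle Z,dR\rangle\ge0$, It\^o's formula gives $|Z_t|^2\le P\eta_k+2\int_{t_k}^t\langle Z,dM\rangle$. Hence $\E|Z_t|^2\le P\eta_k$, and Doob's inequality gives $\E\sup_t|Z_t|^4\le P\eta_k^2$. Summing over the steps, we obtain $\E\omega^4\le P/T$.

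\emph{Distance between the two processes.}
Let $e_k=Y_{t_k}-w_k$ and $\Delta R_k=R_{t_{k+1}}-R_{t_k}$. Let $p_k=w_k-\eta_k(g_k+\xi_k)-w_{k+1}$ be the vector removed by the projection. Then
\[e_k+\eta_k\big(g_k-\nabla U(w_k)\big)=e_{k+1}+\Delta R_k-p_k.\]
The projection inequality gives $\langle e_{k+1},p_k\rangle\le0$. Since $\langle Y_t-w_{k+1},dR_t\rangle\ge0$, we also have $\langle e_{k+1},\Delta R_k\rangle\ge-\omega|R|_k$, where $|R|_k$ is the variation of $R$ on the step. Therefore
\[|e_{k+1}|^2\le\big|e_k+\eta_k(g_k-\nabla U(w_k))\big|^2+2\omega|R|_k.\]
Given the past, $g_k-\nabla U(w_k)$ has mean zero and second moment at most $L^2$. Summing and applying the Cauchy--Schwarz inequality gives
\[\E|e_k|^2\le L^2\sum_i\eta_i^2+2\,\E[\omega|R|]\le PT^{-1/4}.\]
It follows that $\E|Y_t-w_k|^2\le PT^{-1/4}$ for $t\in[t_k,t_{k+1}]$.

\emph{Correcting the drift.}
The process $Y$ solves the equation of $X$ with the extra drift $\nabla U(Y_t)-\nabla U(w_k)$, which is bounded and adapted. By Girsanov's theorem and uniqueness in \eqref{sde}, the relative entropy of the law of $Y$ with respect to that of $X$ is at most
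\[\frac12\sum_k\E\int_{t_k}^{t_{k+1}}\gamma_t^{-2}|\nabla U(Y_t)-\nabla U(w_k)|^2dt\le PT^{-1/4}.\]
Pinsker's inequality gives $|\E F(Y_{m\tau})-\E F(X_{m\tau})|\le PT^{-1/8}$. Finally, $|F(w_T)-F(Y_{m\tau})|\le L|e_T|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{convex}]
Here $\beta=2/(\tau s^2)$. Lemma~\ref{risk} and the first bound of Proposition~\ref{decay} give
\[\E F(X_\tau)-F^*\le\frac{34N}\beta+\frac{4KD^2}\tau
=17N\tau s^2+\frac{4KD^2}\tau=21\,sD\sqrt{KN}.\]
Choose $T_0$ so that the error in Lemma~\ref{disc} is at most $sD\sqrt{KN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{strong}]
Let $\nu_j$ be the law of $X_{j\tau}$, and let $h_j=\KL(\nu_j\|\pi_{\beta_j})$. We prove by induction that $h_j\le32N$. The choice of $m$ gives $\beta_1\mu D^2\le N$. Proposition~\ref{decay} then gives $h_1\le14N+\beta_1\mu D^2\le15N$.

Suppose $h_j\le32N$. Since $\beta_{j+1}=2\beta_j$, Lemma~\ref{risk} and \eqref{close} give
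\[\KL(\nu_j\|\pi_{\beta_{j+1}})\le h_j+\beta_j\int\big(U-\min_\W U\big)\,d\nu_j\le3h_j+8N\le104N.\]
The second bound of Proposition~\ref{decay} now gives $h_{j+1}\le14N+90e^{-2}N\le32N$.

By Lemma~\ref{risk} and $\beta_m\ge1/(\tau s^2)$, we conclude that $\E F(X_{m\tau})-F^*\le70N\tau s^2=140KNs^2/\mu$. Choose $T_0$ so that the error in Lemma~\ref{disc} is at most $KNs^2/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $3\le k\le d$ and $0<\lambda\le1/4$ such that $q:=(1/2+\lambda)^{k-1}\le1/4$. Put $\alpha=\frac1{70}\min\{L,s/\sqrt q\}$. Let $\W=B^k\times B^{d-k}$ be a product of unit balls. The functions below ignore the second factor and the maps fix it, so we work in $\R^k$.

\emph{Step 1: the null instance.}
Run the method on the zero function. The laws of its query points have countably many atoms. Choose $x_0$ with $|x_0|\le1/8$ that is not one of them. Let $\varphi$ be smooth, supported in $B^k$ and equal to one on $\frac12B^k$, with $|\nabla\varphi|\le4$. Put $\psi(w)=w-\varphi(w)x_0$. This is a diffeomorphism of $\R^k$ that preserves $B^k$ and sends $x_0$ to $0$. Its singular values and its Jacobian determinant lie in $[1/2,3/2]$.

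Let $F_0=\alpha|\psi|$, and let $P_0$ be the law of the whole run on $F_0$, output included. It is absolutely continuous with respect to the law of the run on the zero function. Hence, $P_0$-almost surely, every query satisfies $\psi(w_t)\ne0$. By dominated convergence there is $\varrho\in(0,1)$ with
\begin{equation}\label{core}
\E_{P_0}\sum_t\|\Sigma_t^{-1}\|\,\mathbf 1\{|\psi(w_t)|\le\varrho\}\le q/s^2.
\end{equation}

\emph{Step 2: a convex function with a narrow descent cone.}
For a unit vector $v$, write $y_\perp=y-\langle y,v\rangle v$. Let $\zeta$ have a smooth density supported in $(1,1+\lambda)$. Define
\[\ell_v(y)=2|y_\perp|-\lambda\langle y,v\rangle,\qquad
\Gamma_v(y)=\E\max\{\ell_v(y),\zeta|y|\},\qquad
C_v=\{y:|y_\perp|\le(\tfrac12+\lambda)|y|\}.\]
Both functions are convex, positively homogeneous and $(2+\lambda)$-Lipschitz, and $|y|\le\Gamma_v(y)\le(2+\lambda)|y|$. The function $\Gamma_v$ is smooth away from the origin. Indeed, $u\mapsto\E\max\{u,\zeta\}$ is smooth and is constant for $u\le1$, while $\ell_v(y)/|y|<1$ near the axis $y_\perp=0$. Outside $C_v$ we have $\ell_v(y)>(1+\lambda)|y|$, so $\Gamma_v=\ell_v$ there.

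For fixed $y\ne0$ and uniformly random $v$, the ratio $|y_\perp|^2/|y|^2$ has density proportional to $x^{(k-3)/2}(1-x)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the distribution function is at most $x^{(k-1)/2}$. Hence
\begin{equation}\label{cap}
\mathbb P_v(y\in C_v)\le q.
\end{equation}

\emph{Step 3: the metric.}
Choose a smooth nondecreasing function $\chi$ that vanishes near $0$, equals one on $[\varrho,\infty)$, and satisfies $t\chi'(t)\le1/2$. Set
\[\Omega(y)=\chi(|y|)\log\frac{\Gamma_v(y)}{|y|},\qquad \Phi_v(y)=e^{-\Omega(y)}y.\]
Then $\Omega$ is smooth, $0\le\Omega\le\log(2+\lambda)$, $0\le\langle y,\nabla\Omega\rangle\le1/2$ and $|y||\nabla\Omega|\le5$. From $\Phi_v'=e^{-\Omega}(I-y\nabla\Omega^\top)$ and the Sherman--Morrison formula we get
\[\|\Phi_v'\|\le6,\qquad\|(\Phi_v')^{-1}\|\le25,\qquad\tfrac12(2+\lambda)^{-k}\le\det\Phi_v'\le1.\]
The map $\Phi_v$ is an increasing bijection on each ray, so it is a diffeomorphism. It sends a unit vector $y$ to $y/\Gamma_v(y)$. It therefore maps $B^k$ onto the convex set $\{\Gamma_v\le1\}\subset B^k$.

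Let $G$ be the pullback of the Euclidean metric under $\Phi_v\circ\psi$. It is smooth, flat and complete, and $50^{-2}I\preceq G\preceq81I$. The body $\W$ is geodesically convex with diameter at most $3$. The volume density oscillates by a factor of at most $6(2+\lambda)^k$. The function
\[F_v=\alpha\,\ell_v\circ\Phi_v\circ\psi\]
is geodesically convex and $21\alpha$-Lipschitz, hence $L$-Lipschitz. Its minimum over $\W$ is at most $\alpha\ell_v(v/\Gamma_v(v))\le-\alpha\lambda/2$. It is negative only where $\psi(w)\in C_v\setminus\{0\}$. Finally, if $|y|>\varrho$ and $y\notin C_v$, then $\ell_v(\Phi_v(y))=\ell_v(y)|y|/\Gamma_v(y)=|y|$. So $F_v=F_0$ on the open set where $|\psi(w)|>\varrho$ and $\psi(w)\notin C_v$.

\emph{Step 4: indistinguishability.}
Let $P_v$ be the law of the run on $F_v$. The gradients of $F_v$ and $F_0$ differ by at most $23\alpha$. The chain rule for relative entropy gives
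\[\KL(P_0\|P_v)\le\frac{(23\alpha)^2}2\,\E_{P_0}\sum_t\|\Sigma_t^{-1}\|\,
\mathbf 1\{\psi(w_t)\in C_v\text{ or }|\psi(w_t)|\le\varrho\}.\]
The law $P_0$ does not depend on $v$. By \eqref{core} and \eqref{cap}, the average of the right side over $v$ is at most $(23\alpha)^2q/s^2\le1/8$. Pinsker's inequality and \eqref{cap} then give
\[\E_v\,P_v\big(F_v(\hat w)<0\big)\le q+\tfrac14\le\tfrac12.\]
For some $v$, the expected excess risk is therefore at least $\alpha\lambda/4$.

\emph{Step 5: parameters.}
For (a), take $k=\lfloor\log_2(J/10)\rfloor$, so that $7\le k\le d$, and $\lambda=1/k$. Then $6(2+\lambda)^k\le10\cdot2^k\le J$ and $q\le15\cdot2^{-k}\le\min\{1/4,\,300/J\}$. For (b), take $k=d$ and $\lambda=1/4$, so that $q=(3/4)^{d-1}\le1/4$.
\end{proof}

\end{document}
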